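# Biases in singular and constrained Birnbaum–Saunders nonlinear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemonte and Cordeiro (2009) obtained the $n^{-1}$ biases of the maximum likelihood estimates in Birnbaum–Saunders nonlinear regression, assuming a smooth mean function of full rank and an interior parameter. We obtain the biases, with finite-sample error bounds, when the mean vectors form an arbitrary compact set lying near a subspace of small leverage. The regression estimate has, to second order, the bias of a normal least squares estimate. In the bias of the shape estimate, the number of parameters is replaced by an effective dimension. For replicated designs, and for means analytic in the covariates, the errors are of relative order $n^{-1}$ up to logarithms. This holds uniformly over singular, weakly identified and boundary points. We also give a corrected shape estimate whose bias in these models is uniformly of order $n^{-2}$, again up to logarithms.

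## 1. Introduction

Fatigue lifetimes are often described by the law of Birnbaum and Saunders (1969). A lifetime $T$ with median $t_0$ and shape $\alpha$ follows this law if $\alpha^{-1}(\sqrt{T/t_0}-\sqrt{t_0/T})$ is standard normal. Rieck and Nedelman (1991) let $\log t_0$ depend linearly on covariates. Lemonte and Cordeiro (2009) allowed a nonlinear mean $\mu(\beta)$, $\beta\in\mathbb R^p$, and found the $n^{-1}$ biases of the maximum likelihood estimates (MLEs):
$$
B(\hat\beta)=-\frac{2}{\psi_1(\alpha)}(D^\top D)^{-1}D^\top G\,\mathrm{vec}\{(D^\top D)^{-1}\},\qquad
B(\hat\alpha)=-\frac1n\Big\{pK(\alpha)+\frac\alpha4\Big\}.\tag{1}
$$
Here $D$ and $G$ hold the first and second derivatives of $\mu(\beta)$, and $\psi_1$ and $K$ are given in Section 2.

Later work on these models treated skewness (Lemonte and Cordeiro, 2010) and corrected tests (Lemonte et al., 2012, 2016). For normal errors, the bias of $\hat\beta$ is due to Box (1971) and Cook et al. (1986). Guerrier et al. (2020) and Koltchinskii and Zhilova (2021) reduced biases to higher order in smooth models. All these results need smoothness in an identified parameter. This fails in common fatigue models. For the mean $\beta_1+\beta_2\exp(\beta_3/w)$, the matrix $D$ loses rank at $\beta_2=0$, where $B(\hat\beta)$ is undefined. It also fails when life is constrained to decrease with stress.

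At such points, first-order limits are given by projections of normal vectors; see Chernoff (1954), Drton (2009) and, for weak identification, Andrews and Cheng (2012). Imaizumi and Otsu (2026) bounded the Wasserstein distance between a general M-estimate and the maximizer of a Gaussian process. Meyer and Woodroofe (2000) studied degrees of freedom in shape-restricted regression. A first-order approximation cannot give (1), however, since $B(\hat\beta)$ is only $n^{-1/2}$ standard errors.

In this paper we prove a second-order approximation that needs no smoothness in $\beta$, rank condition, identifiability or convexity. Let $\beta^*$ be the least squares estimate under normal errors of variance $4/\psi_1(\alpha)$, and let $p^*$ be the mean likelihood ratio statistic in that normal model. Theorem 1 gives finite-sample bounds for the errors in
$$
E\hat\beta-\beta\approx E\beta^*-\beta,\qquad E\hat\alpha-\alpha\approx-\frac1n\Big\{p^*K(\alpha)+\frac\alpha4\Big\}.\tag{2}
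$$
In regular models (2) reduces to (1), now with proved remainders. Elsewhere $p^*$ can differ substantially from $p$. The main step is to apply Prékopa's theorem separately to each possible value of the estimate. This shows that the $n^{-1/2}$ fluctuations of the likelihood average out, whatever the geometry of the model.

Section 2 specifies the model. Section 3 derives the biases and a corrected estimate of $\alpha$. Section 4 treats special models, Section 5 gives numerical values, and Section 6 concludes.

## 2. Model specification

The log-lifetimes are $y_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, where $\mu_i=f_i(x_i;\beta)$ and the variables $2\alpha^{-1}\sinh(\varepsilon_i/2)$ are independent standard normal. Let $M\subset\mathbb R^n$ be the set of all mean vectors of the model, assumed compact, and let $\mu\in M$ be the true one.

Up to a constant, the log-likelihood at residual vector $e$ and shape $a$ is
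$$
\ell(e,a)=-n\log a+\sum_i\log\cosh(e_i/2)-a^{-2}\sum_i(\cosh e_i-1).
$$
It is largest at $a=a(e)$, where $a(e)^2=4n^{-1}\sum_i\sinh^2(e_i/2)$. Put $L(e)=\ell(e,a(e))$, with $L(0)=+\infty$. The MLE $\hat\mu$ is a measurable maximizer of $L(y-u)$ over $u\in M$, and $\hat\alpha=a(y-\hat\mu)$. Also $\hat\beta=b(\hat\mu)$, where $b$ assigns to each mean vector a parameter value that produces it.

Write $\phi_1(t)=\sinh t$, $\phi_2(t)=\frac12\tanh(t/2)$ and $s_a=a^{-2}\phi_1-\phi_2$. These functions act on vectors coordinatewise. With $a=a(e)$,
$$
\nabla L(e)=-s_a(e),\qquad \nabla^2L(e)=-\mathrm{diag}\{s_a'(e)\}+\frac{2}{na^4}\phi_1(e)\phi_1(e)^\top.\tag{3}
$$
Define
$$
\psi_1(\alpha)=2+\frac4{\alpha^2}-E\,\mathrm{sech}^2\frac{\varepsilon_1}2,\qquad
\sigma^2=\frac4{\psi_1(\alpha)},\qquad K(\alpha)=\frac{2+\alpha^2}{\alpha\psi_1(\alpha)},\qquad \nu=2\alpha K(\alpha).
$$
Integration by parts, with all functions evaluated at $\varepsilon_1$, gives $Es_\alpha^2=Es_\alpha'=\sigma^{-2}$ and $\sigma^2E(s_\alpha\phi_1)=\sigma^2E\phi_1'=\nu$.

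Let $Z\sim N_n(0,I)$, and let $\mu^*$ be the almost surely unique point of $M$ nearest to $\mu+\sigma Z$. Put $\beta^*=b(\mu^*)$ and
$$
p^*=E\big\{\|Z\|^2-\sigma^{-2}\|\mu+\sigma Z-\mu^*\|^2\big\}.
$$

We assume that $\alpha$ lies in a fixed compact subset of $(0,\infty)$, which may include the bimodal range $\alpha>2$. Choose $d\ge\log n$ and $\eta\in[e^{-d},1]$, and put $M_0=\{u\in M:\|u-\mu\|\le d\}$. We use two conditions.

**(A1)** $\|u-u'\|_\infty\le B$ for $u,u'\in M$, and $M$ is covered by at most $e^d$ Euclidean balls of radius $\eta^2/n$.

**(A2)** There is an orthogonal projection matrix $H$ of rank $k$, $1\le k\le d$, such that
$$\|(I-H)(u-u')\|\le\eta\|u-u'\|+\eta^2\qquad(u,u'\in M_0).$$

The leverage is $h=\max_iH_{ii}\ge1/n$. Note that (A2) places no restriction on the shape of $M$ within the range of $H$.

Constants $C,c>0$ depend only on $B$ and the range of $\alpha$. We write $x\lesssim t$, or $x=\tilde O(t)$, if $\|x\|\le Cd^jt$ for an absolute exponent $j$. An event is *likely* if it fails with probability at most $Ce^{-10d}$. Throughout the derivation $C_0d^{j_0}(h+\eta)\le1$, with $C_0$ and $j_0$ large enough. In particular, $n$ and $d$ are large.

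## 3. Biases of estimates of $\beta$ and $\alpha$

Translate $M$ so that $\mu=0$. A *net* of $M$ or $M_0$ is a subset of at most $e^d$ points that comes within $2\eta^2/n$ of every point. Nets exist by (A1).

### 3.1 Preliminary bounds

**Lemma 1.** *It is likely that $\hat\mu\in M_0$ and $\mu^*\in M_0$.*

*Proof.* It is likely that $\max_i\cosh\varepsilon_i\le Cd$ and $\sum_i\cosh\varepsilon_i\le Cn$. Then $a(\varepsilon-u)\le C$ on $M$. The errors have bounded density, so $P(\|\varepsilon-u\|\le2c\sqrt n)\le e^{-n}$ for small $c$. Since $a(e)\ge\|e\|/\sqrt n$, a union bound over a net makes it likely that $a(\varepsilon-u)\ge c$ on $M$.

Rounding $u$ to the net, and $a$ to a grid of mesh $1/n$ in $[c,C]$, changes $\ell$ by at most $Cd$. Let $\pi_1$ and $\pi_2$ be the densities of $y_i$ under $(0,\alpha)$ and $(u,a)$. By Cauchy–Schwarz,
$$u_i^2=\Big\{\int t(\pi_2-\pi_1)\,dt\Big\}^2\le C\int(\sqrt{\pi_1}-\sqrt{\pi_2})^2,$$
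so $\int\sqrt{\pi_1\pi_2}\le e^{-cu_i^2}$. Markov's inequality for the square root of the likelihood ratio gives
$$P\{\ell(\varepsilon-u,a)\ge\ell(\varepsilon,\alpha)-Cd\}\le\exp(Cd-c\|u\|^2).$$
Sum this over the grid and the net points with $\|u\|\ge d/2$.

For $\mu^*$, use $\|\mu^*\|^2\le2\sigma Z^\top\mu^*$. It is likely that $\|Z\|\le n$ and that $Z^\top u\le C\sqrt d\,\|u\|$ on the net. ∎

Take an $n\times k$ matrix $Q$, with rows $q_i^\top$, such that $QQ^\top=\sigma^2H$ and $Q^\top Q=\sigma^2I$. Then $\|q_i\|^2\le\sigma^2h$ and $\sum\|q_i\|^2=\sigma^2k$.

We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, whose mean has extreme eigenvalues $t_-\le t_+$. Its eigenvalues lie in $[t_-/2,2t_+]$ except with probability at most $2ke^{-t_-/(8R)}$.

Put $\tau=d^5h$. Select each index independently with probability $\tau$, and drop one if their number is odd. This shows that there is a set $J$ of even size with
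$$\tfrac13\tau\sigma^2I\preceq\sum_{i\in J}q_iq_i^\top\preceq2\tau\sigma^2I.$$
Fix such a set and split it into pairs. The *radius* of a pair $\{i,i'\}$ is $\rho=\{\sinh^2(e_i/2)+\sinh^2(e_{i'}/2)\}^{1/2}$. The pair is *active* if $1\le\rho\le4$.

For $e\in\mathbb R^n$ define
$$U_j=Q^\top\phi_j(e),\qquad z(e)=(z_1,z_2)=\big(a(e)^{-2}U_1-U_2,\ U_1\big).$$
Let $g(e)$ collect the number $g_0=a(e)^2-\alpha^2$ and the five matrices
$$g_f=\sum_{i\notin J}\{f(e_i)-Ef(\varepsilon_1)\}q_iq_i^\top,\qquad f\in\{\phi_1',\phi_2',\phi_1^2,\phi_1\phi_2,\phi_2^2\}.$$
Then $Eg(\varepsilon)=0$ and $E\|g(\varepsilon)\|^2\lesssim h$.

Let $\mathcal F$ be generated by the radii and by the $|e_i|$, $i\notin J$. The five functions are even, so $g$ is $\mathcal F$-measurable. Let $\mathcal G\in\mathcal F$ be the set on which

- $\cosh e_i\le C_1d$ for $i\notin J$, and $\rho^2\le C_1d$ for every pair;
- $\|g\|\le\Lambda\sqrt h$;
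- the sum of $q_iq_i^\top$ over the indices of active pairs is $\succeq c_1\tau I$.

Let $\mathcal E$ be the subset of $\mathcal G$ on which also $\|z\|\le\Lambda$ and $\|\sum_i\phi_j''(e_i)q_i^{\otimes3}\|\le\Lambda h$ for $j=1,2$.

**Lemma 2.** *For suitable constants $C_1,c_1$ and a suitable $\Lambda\lesssim1$, there is a likely event $\Omega$ on which $\varepsilon-Qv\in\mathcal E$ for all $\|v\|\le d/\sigma+1$.*

*Proof.* Each function $f$ involved satisfies $|f|+|f'|\le C\cosh^2$. Truncate at $\cosh\varepsilon_i\le Cd$, which changes the means by at most $Ce^{-20d}$. Hoeffding's inequality, applied to each coordinate, makes it likely that
$$\sum_i\{f(\varepsilon_i)-Ef(\varepsilon_1)\}q_i^{\otimes r}\lesssim h^{(r-1)/2},\qquad r=1,2,3.$$
The sum may run over all indices or over those outside $J$, and odd functions have mean zero. Replacing $\varepsilon$ by $\varepsilon-Qv$ changes it by $\tilde O(\sum\|q_i\|^{r+1})=\tilde O(h^{(r-1)/2})$.

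Next, $na(\varepsilon)^2/\alpha^2\sim\chi^2_n$ and $\|Qv\|_\infty\lesssim\sqrt h$, which gives the bound on $g_0$. Finally, at $e=\varepsilon$ the radii fall in $[2,3]$ independently, with probability at least $c$. Such pairs stay active after the shift, and the Chernoff inequality gives the last condition. ∎

We may enlarge $\Lambda$ to exceed any given multiple of $d$. Put
$$A_0(g)=\alpha^{-2}g_{\phi_1'}-g_{\phi_2'},\qquad A(g)=A_0(g)-\alpha^{-4}\nu g_0I.$$
Both maps are linear in $g$. The indices in $J$ contribute $\tilde O(h)$ to $\sum s_a'(e_i)q_iq_i^\top$. On $\mathcal E$ this matrix therefore equals $I+A_0(g)+\tilde O(h)$ for $a=\alpha$, and $I+A(g)+\tilde O(h)$ for $a=a(e)$.

For $e\in\mathcal E$ and $\|\delta\|\le2d/\sigma$, Taylor's formula with fourth-order remainder gives
$$\ell(e-Q\delta,a(e))-L(e)=\delta^\top z_1-\tfrac12\delta^\top\{I+A(g)\}\delta+\tilde O(h)\|\delta\|^2,\tag{4}$$
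$$\ell(e+Q\delta,\alpha)-\ell(e,\alpha)=\lambda_\delta(z,g)+\tilde O(h),\tag{5}$$
where
$$\lambda_\delta(z,g)=-\delta^\top z_1-\{\alpha^{-2}-(\alpha^2+g_0)^{-1}\}\delta^\top z_2-\tfrac12\delta^\top\{I+A_0(g)\}\delta.$$
By (3), on $\Omega$ the function $\mathcal L(v)=L(\varepsilon-Qv)$ also satisfies
$$\|\nabla\mathcal L\|\le\Lambda,\qquad-\tfrac32I\preceq\nabla^2\mathcal L\preceq-\tfrac12I\qquad(\|v\|\le d/\sigma+1).\tag{6}$$

Let $S(g)$ be the $2k\times2k$ matrix with blocks $\sigma^2E(\phi_j\phi_{j'})I+g_{\phi_j\phi_{j'}}$. Since $\phi_1$ and $\phi_2$ are linearly independent, its eigenvalues lie in $[c,C]$ for small $g$. Let $\Sigma(g)$ be the covariance of $((\alpha^2+g_0)^{-1}U_1-U_2,\,U_1)$ when $(U_1,U_2)$ has covariance $S(g)$. Write $\varphi(\cdot;\Sigma)$ for the $N(0,\Sigma)$ density.

**Lemma 3.** *Let $e$ be distributed as $\varepsilon$. On $\mathcal G$, the conditional density of $z(e)$ given $\mathcal F$ is at most $\{1+\tilde O(h)\}\varphi(z;\Sigma(g))$ for $\|z\|\le\Lambda$.*

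*Proof.* Given $\mathcal F$, the vector $U=(U_1,U_2)$ is a sum of independent symmetric vectors $Y_l$, one for each pair and one for each index outside $J$. Their norms are at most $r_0=Cd\sqrt h$, and the covariance of $U$ is $S=S(g)+\tilde O(h)$. The map $U\mapsto z$ is linear and $\mathcal F$-measurable, with determinant $\pm1$. It therefore suffices to bound the density of $U$ by $\{1+\tilde O(h)\}\varphi(x;S)$ for $x\lesssim1$.

We use exponential tilting, as in Daniels (1954). Put $\vartheta=S^{-1}x$, and let $\chi_l$ be the characteristic function of $Y_l$ after tilting by $\exp(\vartheta^\top Y_l)$. By Fourier inversion, the density at $x$ is at most
$$e^{-\vartheta^\top x}\prod_lE\cosh(\vartheta^\top Y_l)\cdot(2\pi)^{-2k}\int\prod_l|\chi_l(t)|\,dt.$$
The factor before the dot is at most $\exp\{-\frac12x^\top S^{-1}x+\tilde O(h)\}$.

By symmetry, the tilted variance of $t^\top Y_l$ is at least $\{1-\tilde O(h)\}E(t^\top Y_l)^2$. Apply $1-\cos u\ge\frac12u^2(1-u^2/12)$ to the difference of two independent copies. For $\|t\|\le1/r_0$ this yields
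$$\prod_l|\chi_l(t)|\le\exp\big[-\tfrac12t^\top St\,\{1-\tilde O(h)\}(1-r_0^2\|t\|^2/3)\big].$$
Hence the region $\|t\|\le d$ contributes at most $(2\pi)^k|S|^{-1/2}\{1+\tilde O(h)\}$ to the integral. The region $d<\|t\|\le1/r_0$ contributes at most $C^ke^{-cd^2}$.

For larger $t$ we use the active pairs. Given the radius, $(\sinh(e_i/2),\sinh(e_{i'}/2))=\rho(\cos\omega,\sin\omega)$ with $\omega$ uniform. Thus $t^\top Y_l=\xi_l^\top\Phi_\rho(\omega)$, where
$$\Phi_\rho=(\phi_1(e_i),\phi_2(e_i),\phi_1(e_{i'}),\phi_2(e_{i'})),\qquad \xi_l=(t_1^\top q_i,\,t_2^\top q_i,\,t_1^\top q_{i'},\,t_2^\top q_{i'}).$$
The curve $\Phi_\rho$ is analytic and lies in no affine hyperplane. Indeed, the reflections $\omega\mapsto-\omega$ and $\omega\mapsto\pi-\omega$ separate its two halves, and $\phi_1,\phi_2$ are linearly independent. For every unit $\xi$ and every $(\rho,\omega)$, some $\omega$-derivative of $\xi^\top\Phi_\rho$ is therefore nonzero.

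Van der Corput's lemma states that an oscillatory integral with smooth, compactly supported amplitude is $O(T^{-1/r})$ at frequency $T$ if the $r$th derivative of the phase stays away from zero (Stein, 1993, Ch. VIII). Compactness and a partition of unity give $|\chi_l|\le C\|\xi_l\|^{-c}$. This is uniform over $\rho\in[1,4]$ and over tilts of $\Phi_\rho$ of norm at most one, which include ours. Compactness also gives $|\chi_l|\le1-c\|\xi_l\|^2$ near zero, and a bound below one on each annulus. Together,
$$|\chi_l|\le(1+\|\xi_l\|^2)^{-c}.$$

Now $\|\xi_l\|^2\le2\sigma^2h\|t\|^2$, while $\sum_l\|\xi_l\|^2\ge c_1\tau\|t\|^2$ over the active pairs. Concavity of the logarithm gives
$$\prod_l|\chi_l(t)|\le(1+2\sigma^2h\|t\|^2)^{-cd^5}.$$
The integral of this over $\|t\|>1/r_0$ is at most $e^{-cd^3}(C/h)^k\le e^{-cd^3+Cd^2}$. Both tail contributions are less than $e^{-d}\le h$ times the main term. ∎

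### 3.2 Comparison with the normal model

The next lemma takes the place of smoothness of the model. Its constants do not depend on the set $\mathcal D$.

**Lemma 4.** *Let $\mathcal D\subset\mathbb R^k\setminus\{0\}$ be finite and let $R\ge\max(\Lambda,k)$. Let $\bar A$ be a linear map from a Euclidean space to the symmetric matrices, with $\|\bar A(g)\|\le R\|g\|$. Put*
$$C_g=\{z:\|z\|\le\Lambda,\ \ 2z_1^\top\delta\le\delta^\top(I+\bar A(g))\delta\ \text{ for all }\delta\in\mathcal D\}.$$
*Let $F(z,g)>0$ for $\|z\|\le\Lambda$ and $\|g\|\le1/(2R)$. Suppose that the gradient and Hessian of $\log F$ have norm at most $R$, and that $\nabla_z^2\log F\preceq-I/R$. Then there is a vector $m$ with $\|m\|\le6R^3$ such that, for all these $g$,*
$$\int_{C_g}F(z,g)\,dz\le\exp(m^\top g+R^3\|g\|^2)\int_{C_0}F(z,0)\,dz.$$

*Proof.* Denote the left side by $I(g)$. We have $I(0)>0$, because $C_0$ contains a neighbourhood of the origin.

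For real $u,t$ we have $-u^2/R+2Rut+Rt^2\le2R^3t^2$. Hence $\log F-R^3\|g\|^2$ is jointly concave. The set $\{(z,g):z\in C_g\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log I(g)-R^3\|g\|^2$ is concave. Let $m$ be a supergradient at $0$. The stated inequality follows.

To bound $m$, put $\theta=1-R\|g\|\ge\frac12$. Then $\theta C_0\subset C_g$, so
$$I(g)\ge\theta^{2k}\int_{C_0}F(\theta z,g)\,dz\ge e^{-6R^3\|g\|}I(0).$$
Comparing the two bounds as $g\to0$ gives $\|m\|\le6R^3$. ∎

Let $N$ be a nonempty compact subset of $\{\|v\|\le d/\sigma\}$. Let $\hat v$ maximize $\mathcal L$ over $N$, and put $\hat e=\varepsilon-Q\hat v$.

On $\Omega$ the maximizer is almost surely unique. Indeed, $y\mapsto\max_NL(y-Qv)$ is locally Lipschitz off $QN$, and so differentiable almost everywhere. Where it is differentiable, all maximizers have the same $\nabla L(y-Qv)$. They then have the same $\nabla\mathcal L(v)$, and this map is injective by (6).

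Let $(W,W')\sim N(0,\Sigma(0))$. Then $W\sim N_k(0,I)$ and $E(W'\mid W)=\nu W$. Let $v^*$ be the point of $N$ nearest to $W$, and put $z^*=(W-v^*,\,W'-\nu v^*)$. The event $\Omega'=\{\|(W,W')\|\le d\}$ is likely, and $\|z^*\|\le\Lambda$ on it.

**Proposition 1.** *Let $w(v,z,g)$ be continuous, and twice continuously differentiable in $(z,g)$. Suppose that $w$ and these derivatives are $\tilde O(1)$ for $v\in N$, $\|z\|\le\Lambda$ and $\|g\|\le c$. Then, uniformly in $N$,*
$$E\{w(\hat v,z(\hat e),g(\hat e))1_\Omega\}=E\{w(v^*,z^*,0)1_{\Omega'}\}+\tilde O(h).$$
*In particular, the total variation distance between the laws of $\hat v$ and $v^*$ is $\tilde O(h)$.*

*Proof.* First let $N$ be finite. Put $\bar w=1\pm w/R_0$. We take $R_0\lesssim1$ so large that $\frac12\le\bar w\le\frac32$ and that
$$F_v(z,g)=\bar w(v,z,g)\,\varphi(z;\Sigma(g))\exp\{\lambda_v(z,g)\}$$
satisfies $\nabla_z^2\log F_v\preceq-cI$. This is possible because $\lambda_v$ is affine in $z$.

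Fix $v\in N$ and put $e=\varepsilon-Qv$. If $\hat v=v$, then for every $\delta\in\mathcal D=(N-v)\setminus\{0\}$,
$$\ell(e-Q\delta,a(e))\le L(e-Q\delta)\le L(e).$$
On $\Omega$, (4) then implies $z(e)\in C_{\bar g}$. Here $\bar g=(g,\epsilon)$ and $\bar A(\bar g)=A(g)+\epsilon I$, for a deterministic $\epsilon\lesssim h$.

We now change measure so that $e$ has the law of $\varepsilon$. This device underlies the density formulae of Barndorff-Nielsen (1983) and Skovgaard (1990). The logarithm of the likelihood ratio is given by (5). Conditioning on $\mathcal F$ and applying Lemma 3,
$$E\{\bar w\,1_\Omega1_{\hat v=v}\}\le e^{\tilde O(h)}\,E\Big\{1_{\mathcal G}\int_{C_{\bar g}}F_v(z,g)\,dz\Big\}.$$

Lemma 4 applies with some $R\lesssim1$ that does not depend on $v$. On $\mathcal G$ we have $\bar g\lesssim\sqrt h$. Since $Eg=0$ and $\mathcal G$ is likely, Cauchy–Schwarz gives $E(\bar g1_{\mathcal G})\lesssim h$. Therefore
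$$E\{1_{\mathcal G}\exp(m^\top\bar g+R^3\|\bar g\|^2)\}\le1+\tilde O(h).$$

It remains to identify the integral at $\bar g=0$. Since $\Sigma(0)(v,0)=(v,\nu v)$,
$$\varphi(z;\Sigma(0))e^{\lambda_v(z,0)}=\varphi(z+(v,\nu v);\Sigma(0)).$$
Moreover, the inequalities $2(W-v)^\top\delta\le\|\delta\|^2$, $\delta\in\mathcal D$, say that $v$ is a point of $N$ nearest to $W$. Thus
$$E\{\bar w\,1_\Omega1_{\hat v=v}\}\le\{1+\tilde O(h)\}\,E\{\bar w(v,z^*,0)1_{v^*=v}1_{\|z^*\|\le\Lambda}\}.$$
Sum over $v$. Since $\Omega$ and $\Omega'$ are likely, the constant terms of $\bar w$ cancel up to $\tilde O(h)$. The two choices of sign give the two required inequalities.

For compact $N$, take increasing finite subsets with dense union. By uniqueness, the maximizers and the nearest points converge almost surely, and dominated convergence applies. For the last assertion, take continuous $w=w(v)$ with $|w|\le1$. ∎

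### 3.3 The regression parameters

From now on $N=\{v:Qv\in HM_0\}$ and $W=Q^\top Z/\sigma$. We next bound the effect of projecting $M_0$ on the range of $H$. For Gaussian processes, related bounds on near-maximizers are given by Ota (2026).

**Lemma 5.** *There are likely events $\Omega_1\subset\Omega$ and $\Omega_1'$ such that*
$$E\{\|\hat\mu-Q\hat v\|1_{\Omega_1}\}\lesssim\eta,\qquad E\{\|\mu^*-Qv^*\|1_{\Omega_1'}\}\lesssim\eta.$$
*Moreover,*
$$p^*=E(2W^\top v^*-\|v^*\|^2)+\tilde O(h+\eta).\tag{7}$$

*Proof.* Given the $|\varepsilon_i|$, the signs are independent and symmetric. Apply Hoeffding's inequality to all pairs in a net of $M_0$. By (A2), it is likely that
$$\phi_j(\varepsilon)^\top(I-H)(u-u')\lesssim\eta\|u-u'\|+\eta^2\qquad(u,u'\in M_0,\ j=1,2).\tag{8}$$
Rounding to the net costs $\tilde O(\eta^2)$. Let $\Omega_1$ be the event that (8), $\Omega$ and $\hat\mu\in M_0$ all hold. We work on $\Omega_1$.

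By (A2), $(I-H)u\lesssim\eta$ on the convex hull of $M_0$. So the convex set $\mathcal K=\{u:\|u\|\le d,\ \|u\|_\infty\le1\}$ contains $M_0$ and $HM_0$. On $\mathcal K$ we have $a(\varepsilon-u)^2=\alpha^2+\tilde O(\sqrt h)$, and hence $\nabla^2L(\varepsilon-u)\lesssim1$ in operator norm, by (3).

The function $\varrho(u)=L(\varepsilon-u)-L(\varepsilon-Hu)$ has gradient
$$-(I-H)\nabla L(\varepsilon-u)+H\{\nabla L(\varepsilon-Hu)-\nabla L(\varepsilon-u)\}.$$
Integrate this along a segment, using (8), (A2) and $\nabla L(\varepsilon-u)-\nabla L(\varepsilon)\lesssim1$. We obtain
$$\varrho(u)-\varrho(u')\lesssim\eta\|u-u'\|+\eta^2\qquad(u,u'\in M_0).\tag{9}$$

Define $\tilde v$ by $Q\tilde v=H\hat\mu$, and choose $u'\in M_0$ with $Hu'=Q\hat v$. By (A2), $\hat\mu-u'\lesssim\|\tilde v-\hat v\|+\eta^2$. Since $\hat\mu$ is a maximizer, (9) gives
$$\mathcal L(\hat v)-\mathcal L(\tilde v)\le\varrho(\hat\mu)-\varrho(u')\le R_1(\eta\|\tilde v-\hat v\|+\eta^2)\tag{10}$$
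for some $1\le R_1\lesssim1$.

Let $V(y)=\min\{R_2,\ \max_NL(y-Qv)-L(y)\}$. This is nonnegative because $0\in N$. By (6), we can choose $R_2\lesssim1$ so that the truncation is inactive at $y=\varepsilon+Qx$ for all $\|x\|\le1$. For a coordinate vector $x\in\mathbb R^k$ and $0<\theta\le1$, put
$$\Xi_x=V(\varepsilon+\theta Qx)+V(\varepsilon-\theta Qx)-2V(\varepsilon)+\tfrac32\theta^2.$$

Bound one of the first two maxima below by its value at $v$, and the other by its value at $\hat v$. By (6), which includes concavity of $\mathcal L$,
$$\Xi_x\ge\theta\,|x^\top\{\nabla\mathcal L(v)-\nabla\mathcal L(\hat v)\}|-\{\mathcal L(\hat v)-\mathcal L(v)\}\qquad(v\in N).$$
The choice $v=\hat v$ shows that $\Xi_x\ge0$. Now take $v=\tilde v$ and $\theta=4\sqrt kR_1\eta$. By (6), some coordinate of the difference of gradients is at least $\|\tilde v-\hat v\|/(2\sqrt k)$ in absolute value. With (10), this gives
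$$\sum_x\Xi_x\ge R_1\eta\|\tilde v-\hat v\|-R_1\eta^2.$$

On the other hand, the second derivative of the density of $\varepsilon$ in direction $Qx$ has $L^1$ norm at most
$$E\{x^\top Q^\top s_\alpha(\varepsilon)\}^2+\|Qx\|^2E|s_\alpha'(\varepsilon_1)|\le C.$$
Moving the second difference onto the density gives $E\Xi_x\lesssim\theta^2$. The complement of $\Omega_1$ contributes $\tilde O(e^{-10d})=\tilde O(\eta^2)$. Hence $E\{\|\tilde v-\hat v\|1_{\Omega_1}\}\lesssim\eta$, which proves the first claim.

The second claim follows from the same argument with errors $\sigma Z$ and $L(e)=-\|e\|^2/(2\sigma^2)$. In that case $\mathcal L(v)=W^\top v-\|v\|^2/2$ up to a constant. There (9) gives $\varrho\lesssim\eta$ on $M_0$. So the two quantities averaged in (7) differ by $\tilde O(\eta)$ on $\Omega_1'$. Both always lie in $[0,\|Z\|^2]$, and (7) follows. ∎

By Proposition 1, we can couple $\varepsilon$ and $Z$ so that $P(\hat v\ne v^*)\lesssim h$. Let $b$ be a bounded Borel function on $M$, and write $\mathrm{osc}_Sb$ for its oscillation on a set $S$. The event $\hat v\ne v^*$ and the failure of the likely events together contribute
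$$\tilde O(h\,\mathrm{osc}_{M_0}b+e^{-10d}\,\mathrm{osc}_Mb)$$
to $E|b(\hat\mu)-b(\mu^*)|$. On the remaining event there are two cases.

- If $M$ lies in the range of $H$, then $\hat\mu=Q\hat v=Qv^*=\mu^*$, and nothing is added.
- If $|b(u)-b(u')|\le\kappa\|u-u'\|^\gamma$ with $0<\gamma\le1$, Lemma 5 and Jensen's inequality add $\tilde O(\kappa\eta^\gamma)$. This also absorbs the term in $\mathrm{osc}_Mb$, since $M$ has diameter at most $B\sqrt n$.

### 3.4 The shape parameter

Since $na(\varepsilon)^2/\alpha^2\sim\chi_n^2$, we have $Ea(\varepsilon)=\alpha\{1-1/(4n)+O(n^{-2})\}$. On $\Omega$, expand $\cosh\varepsilon_i$ about $\hat e_i$. With $z$ and $g$ evaluated at $\hat e$,
$$n\{a(\varepsilon)-a(\hat e)\}=\frac{2\hat v^\top z_2+\hat v^\top(\nu I+g_{\phi_1'})\hat v}{2\sqrt{\alpha^2+g_0}}+\tilde O(h).$$
Apply Proposition 1 to this fraction. Since $E(W'\mid W)=\nu W$, its normal counterpart has mean
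$$\frac1{2\alpha}E\{2v^{*\top}(W'-\nu v^*)+\nu\|v^*\|^2\}=K(\alpha)\,E(2W^\top v^*-\|v^*\|^2).$$

We must still replace $a(\hat e)$ by $\hat\alpha$. On $\Omega_1$, the gradient of $u\mapsto\sum\cosh(\varepsilon_i-u_i)$ on $\mathcal K$ is $-\phi_1(\varepsilon)+\tilde O(1)$. Using (8) and $H\phi_1(\varepsilon)\lesssim1$, we get
$$n\{\hat\alpha-a(\hat e)\}\lesssim\eta+\|\hat\mu-Q\hat v\|.$$
By (A1), $E\hat\alpha^4\le C$, so unlikely events are negligible. Lemma 5 now yields
$$n(E\hat\alpha-\alpha)=-p^*K(\alpha)-\alpha/4+\tilde O(h+\eta).\tag{11}$$

Near a singular point, $p^*$ can change by a fixed amount when the mean moves by one standard error. So we do not estimate it by substitution. Instead, define
$$\hat p=k-\frac{4\|Hs_{\hat\alpha}(y-\hat\mu)\|^2}{\psi_1(\hat\alpha)},\qquad
\tilde\alpha=\hat\alpha+\frac1n\Big\{\hat pK(\hat\alpha)+\frac{\hat\alpha}4\Big\},\tag{12}$$
with $\tilde\alpha=0$ if $\hat\alpha=0$.

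On $\Omega_1$, the expression in braces is a function of the fitted vector with Lipschitz constant $\tilde O(1)$ on $\mathcal K$. By Lemma 5 we may therefore evaluate it at $Q\hat v$. There it equals
$$\{k-\|z_1\|^2\psi_1(\alpha)/\psi_1(a)\}K(a)+a/4,\qquad a=\sqrt{\alpha^2+g_0}.$$
Also $k-E\|W-v^*\|^2=E(2W^\top v^*-\|v^*\|^2)$. By Proposition 1 and (7), its mean on $\Omega_1$ is $p^*K(\alpha)+\alpha/4+\tilde O(h+\eta)$.

To handle the complement of $\Omega_1$, note that $\psi_1(a)\ge1+4/a^2$. With the definition of $\hat\alpha$, this gives $K(\hat\alpha)\le\hat\alpha$ and $|\hat p|\le Cn^2$. Hence $|\tilde\alpha-\hat\alpha|\le Cn\hat\alpha$ always, and the complement is negligible. Thus the correction cancels the bias in (11).

### 3.5 Main result

Sections 3.3 and 3.4 prove the following theorem.

**Theorem 1.** *There are an absolute exponent $j$ and a constant $C$, depending only on $B$ and the range of $\alpha$, with the following property. Assume (A1) and (A2), put $\Gamma=Cd^j$, and suppose that $\Gamma(h+\eta)\le1$.*

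*(i) If $|b(u)-b(u')|\le\kappa\|u-u'\|^\gamma$ on $M$, with $0<\gamma\le1$, then*
$$|Eb(\hat\mu)-Eb(\mu^*)|\le\Gamma\,(h\,\mathrm{osc}_{M_0}b+\kappa\eta^\gamma).$$

*(ii) If $M\subset\mu+\mathrm{range}(H)$, the laws of $\hat\mu$ and $\mu^*$ are within $\Gamma h$ in total variation. For every bounded Borel function $b$,*
$$|Eb(\hat\mu)-Eb(\mu^*)|\le\Gamma\,(h\,\mathrm{osc}_{M_0}b+n^{-10}\,\mathrm{osc}_Mb).$$

*(iii) The bias of the shape estimate satisfies*
$$\Big|E\hat\alpha-\alpha+\frac1n\Big\{p^*K(\alpha)+\frac\alpha4\Big\}\Big|\le\frac{\Gamma(h+\eta)}n.$$

*(iv) The corrected estimate (12) satisfies*
$$|E\tilde\alpha-\alpha|\le\Gamma(h+\eta)/n,\qquad E(\tilde\alpha-\hat\alpha)^2\le\Gamma/n^2.$$

Taking for $b$ a coordinate of the parameter gives the bias of $\hat\beta$. The quantity $\mathrm{osc}_{M_0}b$ measures the scale of the estimation error. It is $\tilde O(n^{-1/2})$ at regular points and can be of order one at singular points. The estimate $\tilde\alpha$ can be computed whenever $H$ does not depend on $\mu$, as in the first two examples below.

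The powers of $n$ cannot be improved. For (iii), take $M=\{\mu\}$. Then $p^*=0$ and the remainder is asymptotic to $\alpha/(32n^2)$.

For (ii), take $\mu_i=\beta\in[-2,2]$, with true value $0$. Let $\check\beta$ be the smallest maximizer of the likelihood over $[\bar y-1,\bar y+1]$. It is translation equivariant, and it is likely to equal $\hat\beta$. Put
$$T_1=\sum s_\alpha(\varepsilon_i),\qquad T_2=T_1\sum\{s_\alpha'(\varepsilon_i)-\sigma^{-2}\}-\sum s_\alpha''(\varepsilon_i).$$
Equivariance and integration by parts give $E\check\beta T_1=1$, $E\check\beta T_2=0$ and $ET_1T_2=n\,\mathrm{Var}\,s_\alpha'(\varepsilon_1)$. Also $ET_2^2\le Cn^2$. Applying Cauchy–Schwarz to $\check\beta$ and the residual of $T_1$ on $T_2$ gives $nE\check\beta^2\ge\sigma^2+c/n$, whereas $nE\beta^{*2}\le\sigma^2$. By Lemma 1, both estimates are likely to be $O(n^{-1/2}\log n)$. Their total variation distance is therefore at least $c/(n\log^2n)$.

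## 4. Special models

In this section constants may also depend on the fixed features of each model.

**Replicated designs.** Suppose that the experiment uses $k$ stress levels, each at least $n_0$ times, and that the mean is a bounded function of the level. Let $H$ average within levels. Then $h\le1/n_0$, and we may take $\eta=1/n$ and $d=Ck\log n$.

All of Theorem 1 applies, including (ii), with no condition on how the mean depends on $\beta$ beyond compactness of $M$. For fixed $k$ and $n_0\ge cn$, the error in (ii) is $n^{-1}$, and the errors in (iii) and (iv) are $n^{-2}$, up to logarithms.

**Means analytic in the covariates.** Let $\mu_i=f(x_i;\beta)$ with $x_i\in[0,1]^m$. Suppose that the functions $f(\cdot;\beta)$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of the cube. Suppose also that every subcube of side $t\ge n^{-c}$ contains at least $ct^mn$ design points.

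Fix $A\ge1$. By Bernstein's approximation theorem, polynomials of degree $r=C\log n$ in each variable approximate these functions uniformly within $n^{-2A-2}$. Let $H$ project on such polynomials. Then (A1) and (A2) hold with $\eta=n^{-A}$ and $d=C(\log n)^{m+1}$.

By Markov's inequality for derivatives, such a polynomial exceeds half its maximum modulus on a subcube of side $1/(4mr^2)$. Hence $h\le Cr^{2m}/n$. The errors in (iii) and (iv) are again $n^{-2}$ up to logarithms, uniformly over $M$. Since $A$ is arbitrary, the last term in (i) is negligible for any fixed $\gamma$ and any $\kappa$ polynomial in $n$.

**Regular models.** Let $p$ be fixed and let $\beta$ be interior to a compact convex parameter set. Suppose that the $f_i$ have uniformly bounded derivatives up to third order, and that
$$\|\mu(\beta')-\mu(\beta'')\|\ge c\sqrt n\,\|\beta'-\beta''\|.$$
Take $d=C\log n$, and let $P$ project on the columns of $D$. If the range of $H$ contains these columns, Taylor's formula gives (A2) with
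$$\eta=Cd^2\{1+\|(I-H)G\|\}/n.$$

Let that range be spanned by $D$ and the left singular vectors of $(I-P)G$ with singular values at least $n^{1/3}$. The entries of $(I-P)G$ are bounded, so those vectors have entries $O(n^{-1/3})$. Hence $h+\eta\lesssim n^{-2/3}$. If the whole column space of $(D,G)$ has leverage $O(1/n)$, using it instead gives $h+\eta\lesssim n^{-1}$. Part (i) applies with $\gamma=1$ and $\kappa=O(n^{-1/2})$.

It remains to evaluate the normal model, following Box (1971). Put $\Delta=\sigma(D^\top D)^{-1}D^\top Z$, and let $G[\Delta]$ have rows $\Delta^\top\nabla^2f_i$. By Lemma 1, it is likely that $\beta^*-\beta\lesssim n^{-1/2}$. Expand the normal equations and the residual sum of squares. Inner products of $Z$ with Taylor remainders are bounded by a union bound over a parameter grid of mesh $n^{-2}$. On a likely event,
$$\beta^*-\beta=\Delta+(D^\top D)^{-1}\{\sigma G[\Delta]^\top(I-P)Z-\tfrac12D^\top G[\Delta]\Delta\}+\tilde O(n^{-3/2}),$$
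$$\|Z\|^2-\sigma^{-2}\|\mu+\sigma Z-\mu^*\|^2=\|PZ\|^2+\sigma^{-1}Z^\top(I-P)G[\Delta]\Delta+\tilde O(n^{-1}).$$
Since $(I-P)Z$ is independent of $\Delta$, we get $E\beta^*-\beta=B(\hat\beta)+\tilde O(n^{-3/2})$ and $p^*=p+\tilde O(n^{-1})$.

Thus both formulae in (1) hold for the actual expectations. The remainders are $\tilde O(n^{-7/6})$ for $\hat\beta$ and $\tilde O(n^{-5/3})$ for $\hat\alpha$. Under the leverage condition they are $\tilde O(n^{-3/2})$ and $\tilde O(n^{-2})$.

**A singular point.** Consider the mean $\beta_1+\beta_2\exp(\beta_3/w)$, which Lemonte and Cordeiro (2009) fitted to fatigue data. Let the parameters range over a box in which $\beta_3<0$. Suppose that $1/w$ takes three equally spaced, equally replicated values, and that the true $(\beta_1,\beta_2)$ is interior with $\beta_2=0$.

After centring and normalizing, the vectors $\exp(\beta_3/w)$ trace an arc of a circle, of some angle $\theta$. The arc lies between the centred directions of $(0,1,1)$ and $(0,1,2)$, so $\theta<\pi/6$. The bounds on $\beta_1$ and $\beta_2$ are likely to be inactive. Using polar coordinates, up to $O(n^{-4})$,
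$$p^*=1+2\Big\{\frac\theta\pi+\frac2\pi\int_0^{(\pi-\theta)/2}\cos^2t\,dt\Big\}=2+\frac{\theta+\sin\theta}\pi<2.33,$$
although $p=3$. Part (ii) gives the bias of $\hat\beta_3$ within $\tilde O(n^{-1})$ for every $\beta_2$, including $\beta_2=0$.

**Ordered means.** Suppose that $k$ equally replicated levels have means constrained to be nonincreasing and to lie in a fixed interval. Let the true means be equal and interior to the interval. Up to $O(n^{-4})$, $p^*$ is the mean squared norm of the projection of a standard normal vector on the monotone cone. This equals $1+\frac12+\dots+\frac1k$ (Robertson et al., 1988; Amelunxen et al., 2014).

## 5. Numerical results

Table 1 evaluates Theorem 1 for ordered means at $\alpha=0.5$, where $\psi_1=17.053$ and $K=0.2639$. The entries are limits computed from the formulae, not simulation results. The fourth column applies the correction (1) with $p=k$, which lies outside the conditions under which it was derived.

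**Table 1.** Limit of $n$ times the bias of three estimates of $\alpha$.

| $k$ | $p^*$ | MLE | Corrected by (1) | Corrected by (12) |
|---|---|---|---|---|
| 3 | 1.833 | −0.609 | 0.308 | 0 |
| 5 | 2.283 | −0.728 | 0.717 | 0 |
| 10 | 2.929 | −0.898 | 1.866 | 0 |

With ten levels, counting parameters reverses the sign of the bias and doubles its size. The estimate (12) removes the $n^{-1}$ term at this point and at every other point of the model.

## 6. Conclusions

The bias formulae (1) are the regular case of a comparison with normal least squares. Under (A1) and (A2), that comparison remains accurate to second order at singular and boundary points. It also gives a shape estimate with uniformly small bias.

We have not optimized the exponent of $d$, and the constants are not uniform as $\alpha$ tends to zero or infinity. In regular models our remainder for $\hat\beta$ is weaker than the $O(n^{-2})$ suggested by formal expansion. At singular points we determine the bias of $\hat\beta$ but do not remove it.

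## References

Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 224–294.

Andrews, D.W.K., Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2153–2211.

Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. *Biometrika* 70, 343–365.

Birnbaum, Z.W., Saunders, S.C. (1969). A new family of life distributions. *J. Appl. Probab.* 6, 319–327.

Box, M.J. (1971). Bias in nonlinear estimation. *J. R. Stat. Soc. B* 33, 171–201.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.

Cook, R.D., Tsai, C.-L., Wei, B.C. (1986). Bias in nonlinear regression. *Biometrika* 73, 615–623.

Daniels, H.E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 631–650.

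Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37, 979–1012.

Guerrier, S., Karemera, M., Orso, S., Victoria-Feser, M.-P. (2020). Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757.

Imaizumi, M., Otsu, T. (2026). Distributional approximation of M-estimators via Gaussian process maximizers. arXiv:2012.15678, revised version.

Koltchinskii, V., Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.* 49, 2577–2610.

Lemonte, A.J., Cordeiro, G.M. (2009). Birnbaum–Saunders nonlinear regression models. arXiv:0901.4881.

Lemonte, A.J., Cordeiro, G.M. (2010). Asymptotic skewness in Birnbaum–Saunders nonlinear regression models. *Statist. Probab. Lett.* 80, 892–898.

Lemonte, A.J., Cordeiro, G.M., Moreno, G. (2012). Bartlett corrections in Birnbaum–Saunders nonlinear regression models. *J. Stat. Comput. Simul.* 82, 927–935.

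Lemonte, A.J., Cordeiro, G.M., Moreno-Arenas, G. (2016). Improved likelihood-based inference in Birnbaum–Saunders nonlinear regression models. *Appl. Math. Model.* 40.

Meyer, M., Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 1083–1104.

Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Rieck, J.R., Nedelman, J.R. (1991). A log-linear model for the Birnbaum–Saunders distribution. *Technometrics* 33, 51–60.

Robertson, T., Wright, F.T., Dykstra, R.L. (1988). *Order Restricted Statistical Inference*. Wiley.

Skovgaard, I.M. (1990). On the density of minimum contrast estimators. *Ann. Statist.* 18, 779–789.

Stein, E.M. (1993). *Harmonic Analysis*. Princeton University Press.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
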